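\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,cite}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Mul}{\mathcal{M}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Id}{Id}

\title{Multiplier Methods for Pointwise Constraints without Constraint Qualifications or Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

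{\small\textbf{Abstract.}
We study the classical augmented Lagrangian method for variational problems in $L^\infty$ with pointwise nonlinear constraints. The setting includes nonconvex optimal control and Nash equilibrium problems with control constraints, as well as a class of mixed constraints, provided that the state equation is sufficiently smoothing. We prove that a second-order condition in $L^2$, imposed at one bounded multiplier, suffices for local convergence. No constraint qualification, error bound or strict complementarity is assumed. The subproblems can be solved to any positive tolerance, the multipliers converge almost everywhere, and the primal iterates converge uniformly at the rate $(\rho_0+\dots+\rho_{k-1})^{-1/2}$, where the penalty parameters $\rho_j$ only have to exceed a fixed threshold. This rate is sharp. We also show that the method contracts the distance to the multiplier set if and only if a primal-dual error bound holds. An example shows that the convergence theorem does not extend to arbitrary mixed constraints.
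\par\addvspace{\baselineskip}}

{\small\textbf{Keywords.}
Augmented Lagrangian method, variational inequality, optimal control, degenerate constraints, two-norm discrepancy, local convergence, error bound.
\par\addvspace{\baselineskip}}

{\small\textbf{AMS subject classifications.} 49K, 49M, 65K, 90C.
\par\addvspace{\baselineskip}}

\section{Introduction}

Let $(\Omega,\mu)$ be a nonatomic probability space. We look for functions $u\in L^\infty(\Omega;\R^n)$ and $\lambda\in L^\infty(\Omega;\R^m)$ such that
\begin{equation}\label{Eq:KKT}
    \Lag(u,\lambda):=F(u)+g'(u)^*\lambda=0,\qquad
    \lambda(t)\in\mathcal{N}_K\bigl(g(u)(t)\bigr)\quad\text{for a.e.\ }t\in\Omega.
\end{equation}
Here $F$ and $g$ map $L^\infty$ into $L^\infty$, adjoints refer to the $L^2$ pairing, and
\begin{equation*}
    K:=\{z\in\R^m: z_i\le 0\text{ for }i\in I,\ z_i=0\text{ for }i\notin I\}
\end{equation*}
for some index set $I$. These are the KKT conditions of a variational inequality with finitely many constraints at each point of $\Omega$. The mapping $F$ need not be monotone or a gradient. The main examples are optimal control problems and their Nash equilibrium counterparts.

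For finite-dimensional nonlinear programs, Fern\'andez and Solodov \cite{FS} proved that the augmented Lagrangian method (ALM) of Hestenes and Powell converges locally and linearly under the second-order sufficient condition (SOSC) alone. Their proof rests on a primal-dual error bound, whose dual part comes from Hoffman's lemma. Error bounds also underlie the extensions to variational problems \cite{IKS} and to composite problems \cite{HS}. Rockafellar \cite{R23} takes another route, again in finite dimensions, and reduces the method to a convex one under variational sufficiency. That property does not follow from SOSC.

In infinite dimensions, the local results in \cite{BKS,Hager,IK,KS} impose regularity on the constraints or assume an error bound. For state constraints, subsequential convergence with adaptively increased penalties is proved in \cite{KNW}. Our starting point is the work of Kanzow and Steck \cite{KS}. They derive a linear rate from an error bound, which they obtain from SOSC and a strict Robinson condition. They also show that SOSC by itself gives no error bound, point out that the arguments of \cite{FS} do not readily transfer, and propose optimal control as a subject for further study.

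This raises the question of whether SOSC alone still makes the method converge in optimal control. There are two obstacles. First, Hoffman's lemma applies at each $t\in\Omega$, but its constant may be unbounded in $t$, for instance near a point where the active gradients lose rank. Second, nonlinear pointwise constraints are differentiable in $L^\infty$, whereas coercivity can only hold in $L^2$ \cite{Maurer}. The iterates must therefore be kept in an $L^\infty$-neighborhood for all $k$, with no contraction available.

We answer the question affirmatively. Suppose that SOSC holds at a solution $(\bu,\bl)$ of \eqref{Eq:KKT}, that the nonlocal parts of the problem are smoothing, and that $g'(\bu)$ is a multiplication operator up to a change of variables (Assumption~\ref{Asm:Main}). If $\lambda^0$ is close to $\bl$, the penalty parameters satisfy $\rho_k\ge\bar\rho$, and the subproblems are solved near $(\bu,\bl)$, then
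\begin{equation}\label{Eq:Intro}
    \|\lambda^k-\bl\|_\infty\le C\delta
    \qquad\text{and}\qquad
    \|u^k-\bu\|_\infty\le\frac{C\delta}{\sqrt{\rho_0+\dots+\rho_{k-1}}}
\end{equation}
for every $k\ge1$, where the small number $\delta$ accounts for the initial error and the tolerances (Theorem~\ref{Thm:Main}). In particular, a constant penalty parameter suffices. The rate is sharp, so the convergence statement of \cite{FS} carries over to this setting while its linear rate does not. The linear contraction estimate turns out to be equivalent to the error bound (Theorem~\ref{Thm:Linear}).

The condition on $g'(\bu)$ holds for all smooth control constraints, including redundant, switching and complementarity constraints, although the existence of a bounded multiplier remains a hypothesis. For ordinary differential equations, it also holds for mixed constraints whose state gradients factor through their control gradients. It excludes pure state constraints and endpoint constraints. Without it, both estimates in \eqref{Eq:Intro} can fail (Example~\ref{Ex:Mixed}).

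The proof starts from a Fej\'er-type inequality. Such inequalities, and the resulting rates, are classical for convex problems \cite{Guler,R76}. In our case there is no dual function that improves monotonically, and the inequality directly controls only averages of the errors. To reach the last iterate, we compare with earlier iterates and study averages over final segments, as in \cite{SZ}. The main new step shows that each substantial increase of these averages produces a new sign pattern of almost dependent constraint gradients on a fixed fraction of $\Omega$. It uses an approximate form of the conformal decomposition \cite{R69}. The idea of replacing a condition number by a count of combinatorial events is familiar from \cite{VY}.

Section~\ref{Sec:Prelims} states the assumptions. Section~\ref{Sec:Method} describes the method and analyzes a single step. The convergence theorem is proved in Section~\ref{Sec:Local}, and the linear rate is characterized in Section~\ref{Sec:Linear}. Applications and examples follow in Section~\ref{Sec:Applic}, and Section~\ref{Sec:Final} concludes.

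\textbf{Notation:} We write $|\cdot|$ and $\ip{\cdot,\cdot}$ for the Euclidean norm and product, $\|\cdot\|_p$ for the $L^p$ norm, and $(\cdot,\cdot)$ for the $L^2$ product. Relations between functions hold almost everywhere, and projections act pointwise. The polar cone of $K$ is $K^\circ=\{\lambda:\lambda_i\ge0\text{ for }i\in I\}$, and $\Lambda$ is the set of $L^\infty$ functions with values in $K^\circ$. For $d\in L^2$, we put
\begin{equation*}
    [d](t):=|d(t)|+\|d\|_2 .
\end{equation*}
The constant $C$ may change from line to line. It does not depend on $t$, on the iterates, or on the penalty parameters.

\section{Preliminaries}\label{Sec:Prelims}

We fix a solution $(\bu,\bl)$ of \eqref{Eq:KKT}. Let $\Mul\subseteq\Lambda$ be the set of all multipliers belonging to $\bu$, and let $b:=-g(\bu)\ge0$ be the slack.

\subsection{The Problem Class}

A linear operator is called \emph{smoothing} if it is compact from $L^2$ to $L^\infty$. A mapping $\Phi$ from a subset of $L^\infty$ into $L^\infty$ is of \emph{superposition type} if, on every bounded part of its domain,
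\begin{equation}\label{Eq:Super}
    \Phi(w)(t)=\varphi\bigl(t,w(t),\Theta(w)(t)\bigr).
\end{equation}
Here $\Theta$ is a continuous mapping with relatively compact range in some $L^\infty(\Omega;\R^p)$, the function $\varphi$ is measurable in $t$, and the functions $\varphi(t,\cdot,\cdot)$ are uniformly bounded and equicontinuous on bounded sets. Such mappings are continuous, and the class is closed under composition. In applications, $\Theta$ consists of the state and the adjoint states.

The following assumption is in force throughout Sections~\ref{Sec:Prelims}--\ref{Sec:Linear}.

\begin{asm}\label{Asm:Main}
For some $r_0>0$, the mappings $g$ and $\Lag$ are of superposition type for $\|u-\bu\|_\infty\le r_0$ and $\lambda\in L^\infty$. There are bounded measurable matrix functions $G,H$ and smoothing operators $T,W$ such that $W^*$ is smoothing, $B:=\Id+W$ is invertible on $L^2$, and
\begin{align}
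    |g(\bu+d)-g(\bu)-GBd| &\le L[d]^2, \label{Eq:ExpG}\\
    |\Lag(\bu+d,\lambda)-(H+T)d-B^*G^\top(\lambda-\bl)|
    &\le\bigl(\omega(r)+L\|\lambda-\bl\|_\infty\bigr)[d] \label{Eq:ExpL}
\end{align}
whenever $\|d\|_\infty\le r\le r_0$ and $\lambda\in L^\infty$. Here $L$ is a constant and $\omega(r)\to0$ as $r\to0$.
\end{asm}

\noindent
Thus $g'(\bu)=GB$ and $D_u\Lag(\bu,\bl)=H+T$. For control constraints, we have $B=\Id$. Nothing is required of the rank or the singular values of $G(t)$.

\subsection{The Second-Order Condition}

For $\eta>0$, consider the cones
\begin{equation*}
    D_\eta(t):=\{z\in\R^m: z_i=0\text{ if }i\notin I\text{ or }\bl_i(t)>\eta,\quad z_i\le0\text{ if }b_i(t)=0\}.
\end{equation*}

\begin{dfn}\label{Dfn:SOSC}
The pair $(\bu,\bl)$ satisfies \emph{SOSC} if, for some $\eta,c>0$,
\begin{equation*}
    \bigl((H+T)d,d\bigr)\ge c\|d\|_2^2
    \quad\text{for all }d\in L^2\text{ with }\|\dist(GBd,D_\eta)\|_2\le\eta\|d\|_2 .
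\end{equation*}
\end{dfn}

\noindent
This combines the approximate critical cone of \cite[Section~3.3]{BS} with the strongly active constraints of \cite{DHPY}. The directions in the definition satisfy the linearized constraints up to $\eta\|d\|_2$, and $(F(\bu),d)=-(\bl,GBd)\le C\eta\|d\|_2$ for $\eta\le1$. Hence coercivity on an approximate critical cone in $L^2$ implies our condition. Its finite-dimensional analogue is equivalent to the usual SOSC on the critical cone, and is weaker than the strong SOSC.

Without a constraint qualification, the linearized constraints have to be relaxed as above. Indeed, take $\Omega=(0,1)$, $F(u)=-u$, $g(u)(t)=tu(t)$ and $K=\{0\}$. Then $g'(\bu)$ is injective, but an exact ALM step requires $(1-\rho t^2)\lambda^{1}=\lambda^0$. This has no bounded solution if $\rho\ge1$ and $\lambda^0$ is a nonzero constant.

We assume SOSC until the end of Section~\ref{Sec:Linear} and write $D:=D_\eta$. With the $L^2$ operator norm and $\rho_*:=(c+\|H+T\|)/\eta^2$, it gives
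\begin{equation}\label{Eq:Coercive}
    \bigl((H+T)d,d\bigr)+\rho_*\|\dist(GBd,D)\|_2^2\ge c\|d\|_2^2\quad\text{for all }d\in L^2 .
\end{equation}
Only this consequence will be used. We set $\bar\rho:=\max\{1,12\rho_*\}$.

We can reduce to the case $B=\Id$. Each of the operators $B$, $B^*$, $B^{-1}=\Id-WB^{-1}$ and $(B^*)^{-1}$ is the identity plus a smoothing operator. Any such operator $J$ satisfies $[Jd]\le C[d]$. It follows that the mappings
\begin{equation*}
    v\mapsto g(\bu+B^{-1}v),\qquad (v,\lambda)\mapsto(B^*)^{-1}\Lag(\bu+B^{-1}v,\lambda)
\end{equation*}
satisfy Assumption~\ref{Asm:Main} and \eqref{Eq:Coercive} at $(0,\bl)$ with $B=\Id$, the same $G,H,\rho_*$, and another smoothing operator $T$. This substitution leaves the multiplier update unchanged and alters primal distances and residuals by bounded factors only. Theorems~\ref{Thm:Main} and~\ref{Thm:Linear} are unaffected by such changes. We therefore take $B=\Id$ in all lemmas and proofs up to the end of Section~\ref{Sec:Linear}.

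\begin{lem}\label{Lem:Legendre}
For almost every $t$ and all $v\in\R^n$,
\begin{equation*}
    \ip{H(t)v,v}+\rho_*\dist(G(t)v,D(t))^2\ge c|v|^2 .
\end{equation*}
\end{lem}
\begin{proof}
Fix $v$ and suppose that the inequality fails by at least $\alpha>0$ on a set of positive measure. This set has subsets $E$ of arbitrarily small positive measure. For $d=v1_E$, we have $(Td,d)\le\|Td\|_\infty\|d\|_1\le C|v|^2\mu(E)^{3/2}$. Thus \eqref{Eq:Coercive} gives $\alpha\mu(E)\le C|v|^2\mu(E)^{3/2}$, a contradiction. It remains to let $v$ run through a countable dense set.
\end{proof}

\section{The Augmented Lagrangian Method}\label{Sec:Method}

We consider the method in its classical form and leave the choice of the penalty parameters open.

\begin{alg}[Augmented Lagrangian method]\label{Alg:ALM}\leavevmode
\begin{itemize}[font=\normalfont]
    \item[(S.0)] Choose $\lambda^0\in\Lambda$ and put $k:=0$.
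    \item[(S.1)] Select a penalty parameter $\rho_k>0$ and a tolerance $\varepsilon_{k+1}\ge0$.
    \item[(S.2)] Find $u^{k+1}$ such that
    \begin{equation*}
        \|\Lag(u^{k+1},\lambda^{k+1})\|_\infty\le\varepsilon_{k+1},
        \quad\text{where}\quad
        \lambda^{k+1}:=P_{K^\circ}\bigl(\lambda^k+\rho_kg(u^{k+1})\bigr).
    \end{equation*}
    \item[(S.3)] Increase $k$ by one and return to \textnormal{(S.1)}.
\end{itemize}
\end{alg}

\noindent
The subproblems may have solutions unrelated to $\bu$, so some localization is needed, as in \cite{FS}. We call a step \emph{$r$-local} if $\|u^{k+1}-\bu\|_\infty\le r$ and $\|\lambda^{k+1}-\bl\|_\infty\le r$. The radius $r$ will not depend on $k$ or $\rho_k$. Local steps need not be unique, and our estimates hold for all of them.

For a single step from $\lambda\in\Lambda$ with parameter $\rho$ and primal point $u$, we write
\begin{equation}\label{Eq:Step}
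    d:=u-\bu,\qquad \lambda^+:=P_{K^\circ}(\lambda+\rho g(u)),\qquad s:=(\lambda^+-\lambda)/\rho .
\end{equation}
The next lemma compares such a step with a function $\nu\in\Lambda$ that need not be a multiplier.

\begin{lem}\label{Lem:Basic}
There are $r_1\in(0,r_0]$ and $C>0$ with the following property. Let $\rho\ge\bar\rho$, $\varepsilon\ge0$, $\lambda,\nu\in\Lambda$, $\|d\|_\infty\le r_1$ and $\|\nu-\bl\|_\infty\le r_1$, and assume $\ip{\Lag(u,\lambda^+),d}\le\varepsilon|d|$. Define
\begin{align*}
    \Psi&:=\frac{|\lambda^+-\nu|^2-|\lambda-\nu|^2}{2\rho}+\frac{\rho}{4}|s|^2+\ip{\lambda^+-\nu,b},\\
    \hat\varepsilon&:=\varepsilon+\bigl(\|\lambda^+-\bl\|_\infty-r_1\bigr)_+\|d\|_\infty,
    \qquad \gamma:=|G^\top(\nu-\bl)|^2+\hat\varepsilon^2 .
\end{align*}
Then, for every measurable set $E$,
\begin{align}
    \Psi+\frac c2|d|^2&\le C\bigl(\gamma+\|d\|_2^2\bigr), \label{Eq:BasicP}\\
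    \int_{\Omega\setminus E}\Psi\,d\mu+\frac c2\|d\|_2^2&\le C\|\gamma\|_1+C\int_E|d|^2\,d\mu . \label{Eq:BasicI}
\end{align}
The exceptional null set in \eqref{Eq:BasicP} does not depend on $\nu$.
\end{lem}
\begin{proof}
Put $X:=\|\lambda^+-\bl\|_\infty$ and $z:=g(u)-s=P_K(g(u)+\lambda/\rho)$. Then $\ip{\lambda^+,z}=0$, and \eqref{Eq:ExpG} gives $Gd=s+z+b+\xi$ with $|\xi|\le L[d]^2$. We test \eqref{Eq:ExpL} with $d$ and split $\lambda^+-\bl=(\lambda^+-\nu)+(\nu-\bl)$. This yields
\begin{equation}\label{Eq:Basic1}
\begin{aligned}
    &\ip{(H+T)d,d}-\ip{\nu,z}+\ip{\lambda^+-\nu,s+b}\\
    &\qquad\le\bigl(\varepsilon+|G^\top(\nu-\bl)|\bigr)|d|+\bigl(\omega(r_1)+Lr_1+2LX\bigr)[d]^2 .
\end{aligned}
\end{equation}
Let $z'$ agree with $z$ in the components $i\in I$ with $\bl_i(t)>\eta$, and vanish in the others. Then $z+b-z'\in D$. In the components just named, we have $b_i=0$ and $\lambda_i\ge0$, hence $|z_i|\le|g_i(u)|\le Cr_1$. We also have $\nu_i\ge\eta/2$ there if $r_1\le\eta/2$. Since $-\ip{\nu,z}=\sum_{i\in I}\nu_i|z_i|$, it follows that $3\rho_*|z'|^2\le-\ip{\nu,z}$ for small $r_1$. Therefore
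\begin{equation}\label{Eq:Basic2}
    \rho_*\dist(Gd,D)^2\le\rho_*\bigl(|s|+|z'|+|\xi|\bigr)^2\le3\rho_*|s|^2-\ip{\nu,z}+Cr_1^2[d]^2 .
\end{equation}
Moreover, $3\rho_*\le\rho/4$, $X[d]^2\le r_1[d]^2+2\hat\varepsilon[d]$, and
\begin{equation*}
    \ip{\lambda^+-\nu,s}=\frac{|\lambda^+-\nu|^2-|\lambda-\nu|^2}{2\rho}+\frac\rho2|s|^2 .
\end{equation*}
Set $Q:=\ip{(H+T)d,d}+\rho_*\dist(Gd,D)^2$. For small $r_1$, we obtain from \eqref{Eq:Basic1}, \eqref{Eq:Basic2} and Young's inequality that
\begin{equation*}
    \Psi+Q\le\frac c{16}[d]^2+C\gamma\le\frac c8\bigl(|d|^2+\|d\|_2^2\bigr)+C\gamma .
\end{equation*}
By Lemma~\ref{Lem:Legendre} and $|Td|\le C\|d\|_2$, we have $Q\ge\frac{3c}4|d|^2-C\|d\|_2^2$. This proves \eqref{Eq:BasicP}, and at each point $t$ only the vector $\nu(t)$ was used. We also have $Q\le C|d|^2+\frac c4\|d\|_2^2$. Together with \eqref{Eq:Coercive}, this gives
\begin{equation*}
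    \int_{\Omega\setminus E}Q\,d\mu\ge\frac{3c}4\|d\|_2^2-C\int_E|d|^2\,d\mu,
\end{equation*}
and \eqref{Eq:BasicI} follows.
\end{proof}

\noindent
Suppose in addition that $\nu\in\Mul$. Then $\gamma=\hat\varepsilon^2$ and $\ip{\lambda^+-\nu,b}\ge0$. We can bound $\|d\|_2$ by \eqref{Eq:BasicI} with $E=\emptyset$ and insert the result into \eqref{Eq:BasicP}. This gives a constant $C_0$ such that
\begin{equation}\label{Eq:OneStep}
    \|\lambda^+-\nu\|_\infty^2+\rho\|d\|_\infty^2\le C_0\bigl(\|\lambda-\nu\|_\infty^2+\rho\hat\varepsilon^2\bigr).
\end{equation}
We use this estimate to solve the subproblems.

\begin{lem}\label{Lem:Exist}
For each $r\in(0,r_1]$ there is $\delta_1>0$ such that an $r$-local step from $\lambda\in\Lambda$ exists whenever $\|\lambda-\bl\|_\infty\le\delta_1$, $\rho\ge\bar\rho$, and the tolerance $\varepsilon$ is positive.
\end{lem}
\begin{proof}
Choose $\alpha\in(0,r]$ with $4C_0\alpha^2\le1$, and $\delta_1>0$ with $6C_0\delta_1^2<\alpha^2$. We may assume $\rho\varepsilon^2\le\delta_1^2$. Let $U\subseteq\R^n$ be the closed ball of radius $\alpha/\sqrt\rho$ around zero. On functions $d$ with values in $U$, the mapping $\Phi(d):=\Lag(u,\lambda^+)$ defined by \eqref{Eq:Step} has the form \eqref{Eq:Super}.

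The range of $\Theta$ has arbitrarily fine finite nets of simple functions. By the Arzel\`a--Ascoli theorem, the functions $\varphi(t,\cdot,\cdot)$ form a totally bounded family on compact sets. Hence there is a finite partition of $\Omega$ into sets $\Omega_j$ of positive measure with the following property: if $d$ has a constant value $d_j\in U$ on each $\Omega_j$, then $\Phi(d)$ differs on $\Omega_j$ by at most $\varepsilon$ from its mean $\Phi_j(d)$ over that set.

By Brouwer's theorem, there is such a function $d$ with $d_j=P_U(d_j-\Phi_j(d))$ for all $j$. Then $\ip{\Phi_j(d),d_j}\le0$, and so $\ip{\Phi(d),d}\le\varepsilon|d|$. With $X:=\|\lambda^+-\bl\|_\infty$ and $\nu=\bl$, inequality \eqref{Eq:OneStep} gives
\begin{equation*}
    X^2+\rho\|d\|_\infty^2\le C_0(3\delta_1^2+2\alpha^2X^2)<\tfrac12\alpha^2+\tfrac12X^2 .
\end{equation*}
Thus $X<r$, and every $d_j$ is an interior point of $U$. Consequently $\Phi_j(d)=0$ for all $j$, and $\|\Phi(d)\|_\infty\le\varepsilon$.
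\end{proof}

\section{Local Convergence}\label{Sec:Local}

In this section, we consider a finite or infinite sequence of $r_1$-local steps with $\rho_k\ge\bar\rho$ and $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$. We put
\begin{equation}\label{Eq:Delta}
    S_k:=\sum_{j=0}^{k-1}\rho_j,\qquad
    \delta^2:=\|\lambda^0-\bl\|_\infty^2+\sum_{j\ge0}\rho_j\varepsilon_{j+1}^2 .
\end{equation}
To measure how far a vector is from being a multiplier at $t$, define
\begin{equation*}
    N_t(w):=|G(t)^\top w|+|\ip{b(t),w}|^{1/2},\qquad q_t(\nu):=N_t(\nu-\bl(t))^2 .
\end{equation*}
The function $N_t$ is even and subadditive, and $N_t(hw)\le(1+h)N_t(w)$ for $h\ge0$. We often omit the index $t$. For $k\ge1$, the quantity to be estimated is
\begin{equation*}
    a_k:=|u^k-\bu|^2+q(\lambda^k)+|\lambda^k-\lambda^{k-1}|^2/\rho_{k-1}.
\end{equation*}
A measurable function $\nu$ is called \emph{admissible} if $\nu(t)\in K^\circ$ and $|\nu(t)-\bl(t)|\le r_1$ for all $t$.

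\begin{lem}\label{Lem:Fejer}
There are $c_1,C>0$ such that, for all $k\ge1$, all admissible $\nu$ and all measurable $E$,
\begin{equation}\label{Eq:P}
    |\lambda^k-\nu|^2+c_1\rho_{k-1}a_k\le|\lambda^{k-1}-\nu|^2+C\rho_{k-1}\bigl(q(\nu)+\|a_k\|_1+\varepsilon_k^2\bigr)
\end{equation}
outside a null set independent of $\nu$, and
\begin{equation}\label{Eq:I}
\begin{aligned}
    &\int_{\Omega\setminus E}|\lambda^k-\nu|^2\,d\mu+c_1\rho_{k-1}\|a_k\|_1\\
    &\qquad\le\int_{\Omega\setminus E}|\lambda^{k-1}-\nu|^2\,d\mu
    +C\rho_{k-1}\Bigl(\|q(\nu)\|_1+\int_Ea_k\,d\mu+\varepsilon_k^2\Bigr).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{Eq:Stable}
    |\lambda^k-\bl|^2+\sum_{l=1}^k\rho_{l-1}a_l\le C\delta^2 .
\end{equation}
\end{lem}
\begin{proof}
Apply Lemma~\ref{Lem:Basic} to the step that produces $(u^k,\lambda^k)$. Here $\hat\varepsilon=\varepsilon_k$. Since $\ip{\bl,b}=0$, we have $|G^\top(\nu-\bl)|^2+\ip{\nu,b}\le q(\nu)$. By \eqref{Eq:ExpL}, $|G^\top(\lambda^k-\bl)|\le C[d]+\varepsilon_k$. The function $a':=|d|^2+\rho_{k-1}|s|^2+\ip{\lambda^k,b}$, whose three terms are nonnegative, therefore satisfies
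\begin{equation*}
    a'\le a_k\le C\bigl(a'+\|d\|_2^2+\varepsilon_k^2\bigr).
\end{equation*}
Now \eqref{Eq:P} follows from \eqref{Eq:BasicP}. Inequality \eqref{Eq:I} follows from \eqref{Eq:BasicI} after adding $\int_Ea'\,d\mu$ to both sides. Summing \eqref{Eq:I} with $\nu=\bl$ and $E=\emptyset$ gives $\sum_l\rho_{l-1}\|a_l\|_1\le C\delta^2$. Summing \eqref{Eq:P} with $\nu=\bl$ then gives \eqref{Eq:Stable}.
\end{proof}

\noindent
We fix representatives and remove a null set, so that the pointwise relations hold everywhere. We also take $\delta$ so small that $|\lambda^k-\bl|\le r_1/2$ for all $k$. Then every measurable function that lies componentwise between two iterates $\lambda^i$ and $\lambda^j$ is admissible.

Estimate \eqref{Eq:Stable} gives $u^k(t)\to\bu(t)$ at every $t$. It does not give uniform convergence, since a large error could occur arbitrarily late, at an index depending on $t$. To exclude this, fix $k\ge1$ and define, for $0\le j<k$,
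\begin{equation*}
    \tau_j:=S_k-S_j,\qquad A_j:=\frac1{\tau_j}\sum_{l=j+1}^k\rho_{l-1}a_l .
\end{equation*}
We know that $A_0\le C\delta^2/S_k$, and we want the same bound for $A_{k-1}=a_k$.

The next lemma will be used twice, with $\pi$ a Dirac measure and with $\pi=\mu$. In either case, let $\alpha_j:=\int A_j\,d\pi$, and call $j\ge1$ a \emph{record} if $\alpha_j>\alpha_i$ for all $i<j$.

\begin{lem}\label{Lem:Count}
Let $J<k$, $\beta>0$, $\theta\in(0,1)$ and $C_1\ge1$. Assume that $\alpha_0\le\beta$ and that
\begin{equation}\label{Eq:Hyp}
    \int_{\Omega\setminus E}|\lambda^l-\nu|^2\,d\pi+\tau_j\alpha_j
    \le C_1\Bigl(\int_{\Omega\setminus E}|\lambda^j-\nu|^2\,d\pi+\tau_j\int q(\nu)\,d\pi+\tau_j\beta\Bigr)
\end{equation}
for all records $j\le J$, all $l\in\{j,\dots,k\}$, all admissible $\nu$, and all $E$ with $\pi(E)\le\theta$. Then $\alpha_j\le C_2\beta$ for all $j\le J$, where $C_2$ depends only on $C_1$, $\theta$ and $m$.
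\end{lem}
\begin{proof}
All records below are at most $J$, and $\|\cdot\|$ denotes the norm of $L^2(\pi)$.

\emph{Step 1: Records.} Let $j$ be a record. The number $\alpha_{j-1}$ is a convex combination of $\int a_j\,d\pi$ and $\alpha_j>\alpha_{j-1}$. Hence
\begin{equation}\label{Eq:Record}
    \|N(\lambda^j-\bl)\|^2\le\int a_j\,d\pi\le\alpha_{j-1}<\alpha_j .
\end{equation}
Call the record \emph{high} if $\alpha_j>\beta$. Put $R_j:=(\tau_j\alpha_j)^{1/2}$, which is nonincreasing in $j$. For a high record, \eqref{Eq:Hyp} with $\nu=\lambda^j$ and $E=\emptyset$ gives
\begin{equation}\label{Eq:Jump}
    \alpha_j\le C_1(\alpha_{j-1}+\beta),\qquad
    \|\lambda^l-\lambda^j\|^2\le2C_1R_j^2\quad(j\le l\le k).
\end{equation}

\emph{Step 2: Sign patterns.} Let $\kappa:=(2C_1)^{-1/2}$ and $\Gamma:=(8/\theta)^{1/2}$. For a high record $j$, define
\begin{equation*}
    \Pat_j(t):=\bigl\{\sgn w: w\in\R^m,\ |w|>\kappa R_j,\ N_t(w)<\Gamma\sqrt{\alpha_j}\bigr\}\subseteq\{-1,0,1\}^m .
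\end{equation*}
These sets do not contain the zero pattern, and $\Pat_i(t)\subseteq\Pat_j(t)$ for high records $i<j$. They are unchanged if only rational vectors $w$ are allowed. Thus they depend measurably on $t$, and a vector $w$ realizing a given pattern can be chosen measurably.

Set $C_3:=m\Gamma(1+2C_1)$ and $C_4:=5C_1(1+C_3)^2$. We claim that
\begin{equation}\label{Eq:Claim}
    \pi\bigl(\{t:\Pat_j(t)\ne\Pat_i(t)\}\bigr)\ge\theta/2
    \quad\text{for high records $i<j$ with }\alpha_j\ge C_4\alpha_i .
\end{equation}

\emph{Step 3: Proof of the claim.} Let $v:=\lambda^j-\lambda^i$. At each $t$, start from $z:=v(t)$ and repeat the following operation while $\sgn z\in\Pat_i(t)$. Choose $w$ as in the definition of $\Pat_i(t)$ with $\sgn w=\sgn z$, and replace $z$ by $z-hw$, where $h:=\min\{z_p/w_p:z_p\ne0\}$.

Each operation moves the components of $z$ towards zero without crossing zero, and it annihilates at least one of them. There are therefore at most $m$ operations, and each has $h\le|v(t)|/(\kappa R_i)$. The resulting measurable function $z$ satisfies
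\begin{equation*}
    \sgn z(t)\notin\Pat_i(t),\qquad
    N(v-z)\le m\Gamma\sqrt{\alpha_i}\Bigl(1+\frac{|v|}{\kappa R_i}\Bigr).
\end{equation*}
By \eqref{Eq:Jump}, applied to the record $i$, this gives $\|N(v-z)\|\le C_3\sqrt{\alpha_i}$.

The function $\nu:=\lambda^j-z=\lambda^i+(v-z)$ lies componentwise between $\lambda^i$ and $\lambda^j$, so it is admissible. Subadditivity and \eqref{Eq:Record} yield
\begin{equation*}
    \|N(\nu-\bl)\|\le(1+C_3)\sqrt{\alpha_i},\qquad
    \|N(z)\|\le\sqrt{\alpha_j}+(1+C_3)\sqrt{\alpha_i}\le2\sqrt{\alpha_j}.
\end{equation*}
Let $E:=\{|z|>\kappa R_j\}$. If $\pi(E)\le\theta$, then \eqref{Eq:Hyp} and $\beta<\alpha_i$ imply
\begin{equation*}
    \tau_j\alpha_j\le C_1\kappa^2R_j^2+2C_1(1+C_3)^2\tau_j\alpha_i
    \le\bigl(\tfrac12+\tfrac25\bigr)\tau_j\alpha_j,
\end{equation*}
which is impossible. Hence $\pi(E)>\theta$. By Chebyshev's inequality, the set where $N(z)\ge\Gamma\sqrt{\alpha_j}$ has measure at most $4/\Gamma^2=\theta/2$. At all other points of $E$, we have $\sgn z(t)\in\Pat_j(t)\setminus\Pat_i(t)$. This proves \eqref{Eq:Claim}.

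\emph{Step 4: Counting.} If no $\alpha_j$ with $j\le J$ exceeds $\beta$, there is nothing to prove. Otherwise, let $j_0$ be the first index with $\alpha_{j_0}>\beta$. As long as possible, let $j_{p+1}\le J$ be the first index with $\alpha_{j_{p+1}}\ge C_4\alpha_{j_p}$. These indices are high records, and \eqref{Eq:Jump} gives
\begin{equation*}
    \alpha_{j_0}\le2C_1\beta,\qquad \alpha_{j_{p+1}}\le C_1(C_4+1)\alpha_{j_p}.
\end{equation*}
By \eqref{Eq:Claim}, the integral of the cardinality of $\Pat_{j_p}(t)$ grows by at least $\theta/2$ when $p$ increases by one. It never exceeds $3^m$, so the construction ends at some $p\le2\cdot3^m/\theta$. For this $p$, we have $\alpha_j<C_4\alpha_{j_p}$ for all $j\le J$, and the assertion follows.
\end{proof}

\noindent
We are now ready for the main result.

\begin{thm}\label{Thm:Main}
Let $(\bu,\bl)$ be a solution of \eqref{Eq:KKT} that satisfies Assumption~\ref{Asm:Main} and SOSC. Then there is $C>0$ and, for every sufficiently small $r>0$, a number $\delta_0>0$ with the following property. Suppose that $\lambda^0\in\Lambda$, that $\rho_k\ge\bar\rho$ for all $k$, that the tolerances are nonincreasing, and that $\delta\le\delta_0$ in \eqref{Eq:Delta}. Then:
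\begin{enumerate}[label=\textnormal{(\alph*)}]
    \item After any $k\ge0$ steps of Algorithm~\ref{Alg:ALM} that are $r$-local, another $r$-local step exists, provided that $\varepsilon_{k+1}>0$.
    \item Every sequence of $r$-local steps satisfies, for all $k\ge1$,
    \begin{equation*}
        \|\lambda^k-\bl\|_\infty\le C\delta,\qquad
        \|u^k-\bu\|_\infty+\frac{\|\lambda^k-\lambda^{k-1}\|_\infty}{\sqrt{\rho_{k-1}}}\le\frac{C\delta}{\sqrt{S_k}} .
    \end{equation*}
    \item If this sequence is infinite, then $\lambda^k$ converges to an element of $\Mul$ almost everywhere and in $L^p$ for every $p<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $r\le r_1$. The first estimate in (b) is contained in \eqref{Eq:Stable}. Choose $\delta_0$ such that it gives $\|\lambda^k-\bl\|_\infty\le\min\{\delta_1,r_1/2\}$ for all $k\ge0$. Then (a) follows from Lemma~\ref{Lem:Exist}.

For the second estimate, we may assume $\delta>0$ by \eqref{Eq:Stable}. Fix $k$ and put $\beta_0:=C\delta^2/S_k$, with $C\ge1$ so large that $A_0\le\beta_0$. Since the tolerances are nonincreasing,
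\begin{equation*}
    \frac1{\tau_j}\sum_{l=j+1}^k\rho_{l-1}\varepsilon_l^2\le\frac1{S_k}\sum_{l=1}^k\rho_{l-1}\varepsilon_l^2\le\beta_0
    \quad\text{for }0\le j<k .
\end{equation*}
Summing \eqref{Eq:P} shows that, for $j\le l\le k$, both $|\lambda^l-\nu|^2$ and $c_1\tau_jA_j$ are bounded by
\begin{equation*}
    |\lambda^j-\nu|^2+C\tau_j\bigl(q(\nu)+\|A_j\|_1+\beta_0\bigr).
\end{equation*}
Given $J<k$, we can thus apply Lemma~\ref{Lem:Count} to the Dirac measure at any point, with $\theta=1/2$ and $\beta=\beta_0+\max_{j\le J}\|A_j\|_1$. We obtain a constant $C_5$ such that
\begin{equation}\label{Eq:Reverse}
    \|A_J\|_\infty\le C_5\Bigl(\beta_0+\max_{j\le J}\|A_j\|_1\Bigr)\quad\text{for all }J<k .
\end{equation}

Now take $\pi=\mu$, so that $\alpha_j=\|A_j\|_1$. If $j$ is a record and $\mu(E)\le\theta$, then \eqref{Eq:Reverse} gives $\int_EA_j\,d\mu\le\theta C_5(\beta_0+\alpha_j)$. Summing \eqref{Eq:I} shows that both $\int_{\Omega\setminus E}|\lambda^l-\nu|^2\,d\mu$ and $c_1\tau_j\alpha_j$ are bounded by
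\begin{equation*}
    \int_{\Omega\setminus E}|\lambda^j-\nu|^2\,d\mu
    +C\tau_j\bigl(\|q(\nu)\|_1+\theta C_5(\beta_0+\alpha_j)+\beta_0\bigr).
\end{equation*}
Fix $\theta\in(0,1)$ with $4CC_5\theta\le c_1$. Adding the two bounds and absorbing the term with $\alpha_j$ gives \eqref{Eq:Hyp} with $\beta=\beta_0$. By Lemma~\ref{Lem:Count}, $\|A_j\|_1\le C\beta_0$ for all $j<k$. Then \eqref{Eq:Reverse} with $J=k-1$ yields $\|a_k\|_\infty\le C\delta^2/S_k$, which proves (b).

For (c), fix $t$ and let $\nu$ be a cluster point of $\{\lambda^k(t)\}$. Then $\nu\in K^\circ$, $|\nu-\bl(t)|\le r_1$ and $q_t(\nu)=0$. By \eqref{Eq:P}, the increments of $|\lambda^k(t)-\nu|^2$ are bounded above by a nonnegative summable sequence. Hence $|\lambda^k(t)-\nu|$ converges, and its limit must be zero. The pointwise limit of $\lambda^k$ lies in $\Lambda$ and satisfies $q=0$, so it belongs to $\Mul$. Dominated convergence completes the proof.
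\end{proof}

\noindent
The constants depend only on $m$ and on the bounds in Assumption~\ref{Asm:Main} and SOSC, including $\|B^{-1}\|$. They involve no Hoffman constant. Taking data independent of $t$, we obtain an estimate for nonlinear programs which remains uniform when the constraint gradients approach linear dependence.

The localization can be imposed without knowing the solution. If $C\delta\le r/4$ and a starting point $u^0$ within distance $r/4$ of $\bu$ is given, then the $r$-local steps are exactly those which change each of $u$ and $\lambda$ by at most $r/2$. Also, since the multipliers stay bounded, safeguarding them by a sufficiently large box as in \cite{KS} does not alter the iteration.

\section{Error Bounds and the Linear Rate}\label{Sec:Linear}

We now determine what an error bound adds to Theorem~\ref{Thm:Main}. In this section, distances and neighborhoods refer to $L^\infty$. The KKT residual is
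\begin{equation*}
    \sigma(u,\lambda):=\|\Lag(u,\lambda)\|_\infty+\|g(u)-P_K(g(u)+\lambda)\|_\infty .
\end{equation*}
For a step \eqref{Eq:Step} with tolerance $\varepsilon$, the nonexpansive mapping $y\mapsto y-P_K(y+\lambda^+)$ vanishes at $g(u)-s$. As in \cite[Section~6]{KS}, this gives
\begin{equation}\label{Eq:Residual}
    \sigma(u,\lambda^+)\le\varepsilon+\|\lambda^+-\lambda\|_\infty/\rho .
\end{equation}

\begin{thm}\label{Thm:Linear}
Under Assumption~\ref{Asm:Main} and SOSC, the following statements are equivalent, each with a suitable constant $C$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
    \item $\dist(\lambda,\Mul)\le C\sigma(\bu,\lambda)$ for all $\lambda\in\Lambda$ near $\bl$.
    \item $\|u-\bu\|_\infty+\dist(\lambda,\Mul)\le C\sigma(u,\lambda)$ for all $(u,\lambda)\in L^\infty\times\Lambda$ near $(\bu,\bl)$.
    \item For some $r>0$, all $r$-local steps from $\lambda\in\Lambda$ near $\bl$, with $\rho\ge\bar\rho$ and any tolerance $\varepsilon$, satisfy
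    \begin{equation*}
        \|u-\bu\|_\infty+\dist(\lambda^+,\Mul)\le C\bigl(\dist(\lambda,\Mul)/\rho+\varepsilon\bigr).
    \end{equation*}
    \item For some $r>0$, some $\vartheta<1$ and one value $\rho\ge\bar\rho$, all $r$-local steps from $\lambda\in\Lambda$ near $\bl$ satisfy $\dist(\lambda^+,\Mul)\le\vartheta\dist(\lambda,\Mul)+C\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\zeta:=\dist(\lambda,\Mul)$. For the first two implications, choose $\nu\in\Mul$ with $\|\lambda-\nu\|_\infty\le2\zeta$. This $\nu$ is close to $\bl$ if $\lambda$ is.

(a)$\Rightarrow$(b): Put $\sigma:=\sigma(u,\lambda)$ and define $\lambda^+$ by \eqref{Eq:Step} with $\rho=\bar\rho$. A componentwise comparison shows that $|\lambda^+-\lambda|\le\bar\rho\,|P_{K^\circ}(\lambda+g(u))-\lambda|\le\bar\rho\sigma$. By \eqref{Eq:ExpL}, the affine mappings $\Lag(u,\cdot)$ are uniformly Lipschitz, so $\|\Lag(u,\lambda^+)\|_\infty\le C\sigma$. Thus Lemma~\ref{Lem:Basic} applies with $\hat\varepsilon=C\sigma$ and $\Psi\ge-2\zeta\sigma$. Using first \eqref{Eq:BasicI} and then \eqref{Eq:BasicP}, we find $\|d\|_\infty^2\le C(\zeta\sigma+\sigma^2)$. By (a), \eqref{Eq:ExpG} and \eqref{Eq:ExpL},
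\begin{equation*}
    \zeta\le C\sigma(\bu,\lambda)\le C(\sigma+\|d\|_\infty)\le C\bigl(\sigma+\sqrt{\zeta\sigma}\bigr).
\end{equation*}
Hence $\zeta\le C\sigma$ and $\|d\|_\infty\le C\sigma$.

(b)$\Rightarrow$(c): By \eqref{Eq:OneStep}, $\|\lambda^+-\lambda\|_\infty\le C(\zeta+\sqrt\rho\,\varepsilon)$. Insert this into \eqref{Eq:Residual} and apply (b) at $(u,\lambda^+)$.

(c)$\Rightarrow$(d): Choose $\rho$ sufficiently large.

(d)$\Rightarrow$(a): We may assume $r\le r_1$. We have
\begin{equation*}
    \sigma_0:=\sigma(\bu,\lambda)=\|G^\top(\lambda-\bl)\|_\infty+\bigl\|(\min\{\lambda_i,b_i\})_{i\in I}\bigr\|_\infty .
\end{equation*}
Set $\nu_i:=0$ where $b_i>\sigma_0$, and $\nu_i:=\lambda_i$ elsewhere. Then $\nu\in\Lambda$, $|\nu-\lambda|\le\sigma_0$ and $|G^\top(\nu-\bl)|\le C\sigma_0$. For any $\varepsilon>0$, Lemma~\ref{Lem:Exist} provides an $r$-local step. It satisfies $\ip{\lambda^+-\nu,b}\ge-\sqrt m\,\sigma_0|\lambda^+-\nu|$, and therefore
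\begin{equation*}
    \Psi\ge\frac{|\lambda^+-\nu|^2}{4\rho}-C_\rho\sigma_0^2,
\end{equation*}
where $C_\rho$ denotes constants that may depend on $\rho$. From \eqref{Eq:BasicI} and \eqref{Eq:BasicP}, we obtain $\|\lambda^+-\lambda\|_\infty\le C_\rho(\sigma_0+\varepsilon)$. Thus (d) gives $\zeta\le\vartheta\zeta+C_\rho(\sigma_0+\varepsilon)$, and we let $\varepsilon\to0$.
\end{proof}

\noindent
Condition (a) involves only the linear system that defines $\Mul$, and it allows nonunique multipliers. When it holds, the quantities $V_k:=\|\Lag(u^k,\lambda^k)\|_\infty+\|\lambda^k-\lambda^{k-1}\|_\infty/\rho_{k-1}$ satisfy $V_{k+1}\le C(V_k/\rho_k+\varepsilon_{k+1})$ near the solution, by \eqref{Eq:OneStep}, \eqref{Eq:Residual} and (b). The rule of \cite{KS} raises $\rho_k$ only if $V_k$ fails to decrease by a fixed factor. It therefore keeps the penalty parameters bounded if $\varepsilon_{k+1}=o(V_k)$.

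\section{Applications}\label{Sec:Applic}

We verify Assumption~\ref{Asm:Main} for two classes of problems and then show the limits of Theorem~\ref{Thm:Main}. All data are assumed to be measurable in $t$ and twice differentiable in the other variables. Their derivatives of order zero to two are assumed to be bounded and continuous on bounded sets, uniformly in $t$.

\subsection{Optimal Control with Mixed Constraints}

Let $\Omega=(0,1)$, and consider
\begin{equation}\label{Eq:OCP}
    \min\ \int_0^1\ell(t,y,u)\,dt+\ell_1(y(1))
    \quad\text{s.t.}\quad \dot y=f(t,y,u),\quad y(0)=y_0,\quad h(t,y,u)\in K .
\end{equation}
We eliminate the state $y=y_u$, let $F$ be the gradient of the reduced objective, and set $g(u):=h(\cdot,y_u,u)$. Given a solution $(\bu,\bl)$ of \eqref{Eq:KKT}, we require that there be $\eta_0>0$ and a bounded measurable matrix function $Z$ such that, along this solution,
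\begin{equation}\label{Eq:Range}
    D_yh_i(t)=D_uh_i(t)\,Z(t)\quad\text{whenever }b_i(t)\le\eta_0 .
\end{equation}
This holds with $Z=0$ for every control constraint. It also holds in the classical situation where the gradients $D_uh_i(t)$ with $b_i(t)\le\eta_0$ are uniformly linearly independent. A third case is $h=\tilde h(t,u+\chi(t,y))$ with arbitrary smooth $\tilde h$ and $\chi$.

\begin{cor}\label{Cor:ODE}
If \eqref{Eq:Range} and SOSC hold, then the conclusions of Theorems~\ref{Thm:Main} and~\ref{Thm:Linear} are valid for problem \eqref{Eq:OCP}.
\end{cor}
\begin{proof}
Wherever $b_i(t)>\eta_0$, replace $h_i(t,\cdot,\cdot)$ by the constant $-b_i(t)$. Near $(\bu,\bl)$ and for $\rho\ge1$, both problems give $\lambda_i^+(t)=0$ in these components, so they have the same local steps. They also have the same multipliers and the same SOSC. Their residuals $\sigma$ are locally equivalent, since both dominate the components $\lambda_i(t)$ concerned. We may thus assume $D_yh=D_uh\,Z$.

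With the Hamiltonian $\mathcal H:=\ell+\ip{p,f}+\ip{\lambda,h}$, we have $\Lag(u,\lambda)=\nabla_u\mathcal H$, where $-\dot p=\nabla_y\mathcal H$ and $p(1)=\nabla\ell_1(y(1))$. For $u$ near $\bu$ and bounded $\lambda$, the pair $(y,p)$ depends continuously on $(u,\lambda)$ and is bounded in $W^{1,\infty}$. Hence $g$ and $\Lag$ are of superposition type.

Let $Y$ and $Y_1$ be the derivatives of $y$ and $p$ with respect to $u$ at $(\bu,\bl)$. They map $L^2$ boundedly into $H^1(0,1)$ and are therefore smoothing. Gronwall's lemma gives
\begin{equation*}
    \|y_{\bu+d}-y_{\bu}\|_\infty\le C\|d\|_2,\qquad
    \|y_{\bu+d}-y_{\bu}-Yd\|_\infty\le C\|d\|_2^2 .
\end{equation*}
This proves \eqref{Eq:ExpG} with $G:=D_uh$ and $W:=ZY$. Likewise, for $\lambda=\bl$, the linearization error of $p$ is at most $\omega(r)\|d\|_2$ with some $\omega(r)\to0$. Taylor expansion of $\nabla_u\mathcal H$ gives \eqref{Eq:ExpL} for $\lambda=\bl$, with $H:=\mathcal H_{uu}$ and $T:=\mathcal H_{uy}Y+f_u^\top Y_1$.

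For general $\lambda$, note that $g'(u)^*w=h_u^\top w+f_u^\top p_w$, where $-\dot p_w=f_y^\top p_w+h_y^\top w$ and $p_w(1)=0$. Gronwall's lemma yields $|(g'(\bu+d)^*-g'(\bu)^*)w|\le C\|w\|_\infty[d]$, and \eqref{Eq:ExpL} follows. The operator $Y^*$ is likewise the solution operator of a linear terminal value problem followed by multiplication with $f_u^\top$. Hence $W^*$ is smoothing. Finally, $d+ZYd=v$ has the unique solution $d=v-Z\xi$, where $\dot\xi=(f_y-f_uZ)\xi+f_uv$ and $\xi(0)=0$. Thus $B$ is invertible.
\end{proof}

\subsection{Elliptic Control and Nash Equilibrium Problems}

Let $\Omega$ be a bounded Lipschitz domain of dimension at most three, with normalized Lebesgue measure. Each of finitely many players controls a block $u_j$ of $u$ and minimizes $\int_\Omega\ell_j(t,y,u)\,d\mu$, where
\begin{equation*}
    -\Delta y+\phi(y)=f(t,u),\qquad y\in H_0^1(\Omega),\qquad h(t,u)\in K,
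\end{equation*}
and $\phi$ is nondecreasing. The players use a common multiplier for any shared constraint. The blocks of $F$ are $\nabla_{u_j}\ell_j+p_j\nabla_{u_j}f$, where $p_j\in H_0^1(\Omega)$ solves $-\Delta p_j+\phi'(y)p_j=D_y\ell_j$.

The solution operators of the linearized equations map $L^2$ boundedly into a H\"older space, uniformly for $u$ near $\bu$. The state and the adjoint states therefore range over compact subsets of $L^\infty$. In that norm, their increments are $O(\|d\|_2)$, and their linearization errors are $o(\|d\|_2)$ as $\|d\|_\infty\to0$. Since $g$ is a pure superposition operator, Assumption~\ref{Asm:Main} holds with $B=\Id$. Theorems~\ref{Thm:Main} and~\ref{Thm:Linear} thus apply at every solution of \eqref{Eq:KKT} that satisfies SOSC, with no further condition on $h$.

For example, write bounds $u_a\le u\le u_b$, with $u_a,u_b\in L^\infty$ and $u_b-u_a$ bounded away from zero, as two inequalities. This formulation violates the Robinson condition in $L^2$ \cite[Remark~7.1]{KS}, but it satisfies Theorem~\ref{Thm:Linear}(a). Indeed, at each $t$, one of the two slacks is at least $(u_b-u_a)/2$. For $\lambda$ near $\bl$, the complementarity residual bounds the corresponding component of $\lambda-\bl$, and the stationarity residual then bounds the other one.

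\subsection{Sharpness}

The first example is a continuous analogue of \cite[Example~3.3]{KS}.

\begin{exm}\label{Ex:Sharp}
Let $\Omega=(0,1)$, $F(u)=u$, $g(u)(t)=tu(t)$ and $K=\{0\}$. The only solution of \eqref{Eq:KKT} is $(0,0)$, and it satisfies Assumption~\ref{Asm:Main} and SOSC. For $\lambda^0\equiv\delta>0$ and $\rho_j\ge1$, the exact iterates are
\begin{equation*}
    \lambda^k(t)=\delta\prod_{j<k}(1+\rho_jt^2)^{-1}\ge\delta e^{-S_kt^2},\qquad u^k(t)=-t\lambda^k(t).
\end{equation*}
Taking $t=S_k^{-1/2}$ gives $\|u^k\|_\infty\ge\delta/(e\sqrt{S_k})$. The primal rate in Theorem~\ref{Thm:Main} is therefore attained for every such penalty sequence. Moreover, $\|\lambda^k\|_\infty=\delta$ for all $k$, so part (c) of that theorem fails for $p=\infty$.
\end{exm}

\noindent
The second example shows that \eqref{Eq:Range} cannot be omitted from Corollary~\ref{Cor:ODE}, even for a strongly convex problem with polynomial data.

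\begin{exm}\label{Ex:Mixed}
Minimize $\frac12\|u\|_2^2$ subject to $\dot y=u$, $y(0)=0$ and $Au:=(1-t)u-\frac34y=0$. The pair $(0,0)$ solves \eqref{Eq:KKT}, and $D_u\Lag=\Id$. The adjoint
\begin{equation*}
    (A^*\lambda)(t)=(1-t)\lambda(t)-\frac34\int_t^1\lambda
\end{equation*}
has a one-dimensional kernel in $L^2$, spanned by $\psi(t):=(1-t)^{-1/4}$. Fix any $\rho>0$ and let $\lambda^0\equiv\delta>0$. The exact iterates are the bounded functions $\lambda^k=(\Id+\rho AA^*)^{-k}\lambda^0$ and $u^k=-A^*\lambda^k$. By the spectral theorem, $\lambda^k$ converges in $L^2$ to $\frac23\delta\psi$, the projection of $\lambda^0$ onto the kernel. Hence $\{\lambda^k\}$ is unbounded in $L^\infty$.

The primal estimate fails as well. Suppose that $\|u^k\|_\infty=O(h)$, where $h:=k^{-1/2}$. Then $\lambda^k=\delta+AU_k$ with $U_k:=\rho\sum_{j=1}^ku^j$ and $\|U_k\|_\infty=O(1/h)$. On $(1-h,1)$, this gives $\lambda^k=c_k+O(1)$ for some number $c_k$, and thus $u^k=-(1-t)(c_k/4+O(1))$. Taking $t$ near $1-h$, we find $c_k=O(1)$. The function $P_k(t):=\int_t^1\lambda^k$ therefore satisfies $P_k(1-h)=O(h)$. Integrating the identity
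\begin{equation*}
    \frac{d}{dt}\bigl[(1-t)^{-3/4}P_k(t)\bigr]=(1-t)^{-7/4}u^k(t)
\end{equation*}
over $(0,1-h)$ yields $P_k(0)=O(h^{1/4})\to0$. This contradicts $P_k(0)\to\frac23\delta\int_0^1\psi>0$.
\end{exm}

\section{Final Remarks}\label{Sec:Final}

For the pointwise constraints considered here, SOSC alone gives approximately solvable subproblems, bounded multipliers and uniform convergence of the primal iterates, with a sharp worst-case rate. An error bound is needed only for the linear contraction estimate, and for that it is necessary as well as sufficient.

Several questions remain open. Lemma~\ref{Lem:Count} uses the finiteness of the set of sign patterns, so it does not cover pointwise semidefinite or second-order cone constraints. Its constant also grows very quickly with $m$, and we do not know whether this dependence is necessary. The smoothing from $L^2$ to $L^\infty$ excludes many parabolic and boundary control problems. Finally, Example~\ref{Ex:Mixed} shows that general mixed constraints call for weaker conclusions, and it would be interesting to find the correct ones.

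\end{document}
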